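# The Exponents 1/3 and 1/4 for Deterministic Matrix-Free QSDP with a Positivity-Preserving Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic semi-definite programming (QSDP) of order $n$ when the operator $\varphi$ of the quadratic term is available only through evaluations and preserves positive definiteness. The main examples have the form $\sum_i H_i^{\mathrm T}XH_i$. For a fixed relative accuracy, we determine up to logarithmic factors how many evaluations a deterministic algorithm needs. With arbitrary convex constraints and a given bound on the quadratic term at a solution, a predictor–corrector algorithm uses about $n^{1/3}$ evaluations and entropy minimizations. When $X\succeq0$ is the only constraint, a second algorithm uses about $n^{1/4}$ evaluations and matrix factorizations of order $n$. The conditioning of $\varphi$ contributes only an additive double logarithm. We prove that no deterministic algorithm can lower either exponent, even for operators of the form above.

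**Keywords:** semi-definite programming, quadratic term, positive map, potential function, predictor step, corrector step, oracle complexity

**AMS subject classification:** 90C22, 90C20, 90C60

## 1. Introduction

Quadratic semi-definite programming minimizes a convex quadratic function of a positive semidefinite matrix. We write it as

$$\text{(QSDP)}\qquad \min\ q(X)=\langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\quad\text{s.t.}\quad X\in\mathcal F. \tag{1.1}$$

Here $\varphi$ is a linear operator on the space $\mathcal S^n$ of real symmetric matrices of order $n\geqslant2$, and $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$. The set $\mathcal F$ is a nonempty closed convex subset of the cone $\mathcal S^n_+=\{X\succeq0\}$. In the standard form it is defined by equations $\langle A_i,X\rangle=b_i$. The spectral, Frobenius and trace norms are denoted by $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

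The matrix of $\varphi$ has about $n^4/4$ entries, so large problems are solved through evaluations $X\mapsto\varphi(X)$. Nie and Yuan [18] combine Dikin-type and Newton centering steps in an algorithm with $\mathrm O(\sqrt n\log(1/\varepsilon))$ iterations. They compute each direction by conjugate gradients, with up to $n(n+1)/2$ evaluations. Later solvers [11,21] also depend on inner iterations of this kind.

A referee of [18] asked whether the operator of a convex problem can always be written as

$$\varphi(X)=\sum_{i=1}^{l}H_i^{\mathrm T}XH_i. \tag{1.2}$$

The authors give a counterexample. This leaves the question whether QSDP is easier for the operators (1.2), and by how much. The relevant property of (1.2) is that it preserves the cone.

**Assumption 1.** The operator $\varphi$ is self-adjoint, and $\langle\varphi(X),X\rangle\geqslant0$ on $\mathcal S^n$. Moreover, $\varphi(\mathcal S^n_+)\subseteq\mathcal S^n_+$ and $\varphi(I)\succ0$.

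Convexity does not follow from (1.2) alone, as $H_1=\mathrm{diag}(1,-1)$ shows, but it holds when all $H_i\succeq0$. Provided that $\varphi(I)\succ0$, the assumption also covers every least squares objective $\|\Psi(X)-B\|_F^2$ in which $\Psi$ preserves positive semidefiniteness. Examples arise in phase retrieval, quantum state tomography and the fitting of squared distances.

Let $\|X\|_\varphi=\langle\varphi(X),X\rangle^{1/2}$. Because $\langle\varphi(I),X\rangle\leqslant\|I\|_\varphi\|X\|_\varphi$, this seminorm dominates a positive multiple of the trace on $\mathcal S^n_+$. Hence (1.1) has a solution $X^\star$, and we put $q^\star=q(X^\star)$. Likewise, $\frac12\|P\|_\varphi^2-\log\det P$ has a unique minimizer $P_\star$, which we call the center. It satisfies

$$P_\star\,\varphi(P_\star)=I. \tag{1.3}$$

The number $\chi=\|\log P_\star\|_2$ is a logarithmic measure of how badly $\varphi$ is scaled.

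An algorithm knows $C$ and $\mathcal F$, works in exact arithmetic, and may evaluate $\varphi$ at any symmetric matrix. Our results are the following.

**Theorem 2.** Let assumption 1 hold and let $0<\varepsilon\leqslant1$. Given a positive number $\Lambda\geqslant\|X^\star\|_\varphi$, a deterministic algorithm finds $X\in\mathcal F$ with $q(X)-q^\star\leqslant\varepsilon\Lambda^2$ using

$$\mathrm O\left(\Big(\frac{n\log^2n}{\varepsilon}\Big)^{1/3}+\Big(\frac{\sqrt n\log n}{\varepsilon}\Big)^{1/2}+\log(2+\chi)\right) \tag{1.4}$$

evaluations. It also solves one linear minimization problem and at most a comparable number of entropy minimization problems, each over $\mathcal F$ intersected with half-spaces.

**Theorem 3.** Let assumption 1 hold, let $\mathcal F=\mathcal S^n_+$ and let $0<\varepsilon\leqslant1$. For every $C\in\mathcal S^n$, a deterministic algorithm finds $X\succeq0$ with $q(X)-q^\star\leqslant\varepsilon|q^\star|$ using

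$$\mathrm O\big(n^{1/4}\log n\,(\log n+\varepsilon^{-3/2})+\log(2+\chi)\big) \tag{1.5}$$

evaluations. For each evaluation it performs $\mathrm O(1)$ products, inversions and eigenvalue decompositions of order $n$.

**Theorem 4.** There is a constant $c>0$ such that the following holds for all large $n$. In both parts, $\varphi$ has the form (1.2), satisfies assumption 1, and has $\chi=\mathrm O(\log n)$.

(i) Let $C=0$. There are a set $\mathcal F$ and a number $\Lambda>0$ with this property. For every deterministic algorithm using at most $cn^{1/3}$ evaluations, there is a $\varphi$ with $\|X^\star\|_\varphi\leqslant\Lambda$ for which the output $\widehat X\in\mathcal F$ has $q(\widehat X)\geqslant2\Lambda^2\geqslant4q^\star$.

(ii) Let $\mathcal F=\mathcal S^n_+$ and $C=-e_ne_n^{\mathrm T}$. For every deterministic algorithm using at most $cn^{1/4}$ evaluations, there is a $\varphi$ for which the output $\widehat X\succeq0$ has $q(\widehat X)-q^\star\geqslant\frac34|q^\star|$.

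Thus both exponents are exact for deterministic algorithms at fixed accuracy. The set in (i) is defined by $X\succeq0$ and $\mathrm O(n^4)$ linear inequalities with auxiliary scalar variables. We do not claim that the dependence on $\varepsilon$ is optimal, and we prove no lower bound for randomized algorithms. Since (1.4) and (1.5) are polynomial in $1/\varepsilon$, they do not replace interior point bounds at high accuracy.

For vector variables, positivity of the data is known to remove the dependence on conditioning. Luby and Nisan's polylogarithmic iteration bound for packing linear programs has been extended to packing SDP with a vector variable [1,8]. Nearly tight oracle bounds for the linear case are given in [4], and [5] treats nonnegative least squares with nonnegative data. Such rates have been elusive for more general positive SDP; see [9]. Theorem 4 and corollary 16 show that, with a matrix variable, they are impossible for deterministic algorithms based on evaluations.

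Closest to theorem 3 is the work of Dragomir and Nesterov [6]. They minimize a convex quartic form minus a linear function of a vector, using preconditioning and the square root of the form. Our lemma 11 follows their idea. After the substitution $X=UU^{\mathrm T}$, however, (1.1) is not convex, and a further argument is needed to reach its global minimum. For (1.1) itself, the best earlier approach that we know with a comparable dependence on conditioning is rounding followed by a fast gradient method, as in [15]. With the scaling of section 2 it gives $\mathrm O(\sqrt{n/\varepsilon})$ evaluations.

Section 2 shows how to compute an approximate center. Section 3 relates $\|\cdot\|_\varphi$ to an entropy potential. The algorithms for theorems 2 and 3 are given in sections 4 and 5. Section 6 constructs a hard operator, and section 7 derives the lower bounds.

## 2. The center and its deviation measure

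For $U\in\Re^{n\times n}$, put $\nu(U)=\|UU^{\mathrm T}\|_\varphi^{1/2}$. We use the following fact twice. If a linear map $\psi$ preserves $\mathcal S^n_+$ and $\psi(P)\preceq P$ for some $P\succ0$, then $\psi$ maps $\{Z:-P\preceq Z\preceq P\}$ into itself. Its spectral radius is therefore at most 1.

**Lemma 5.** The function $\nu$ is a norm, and

$$\|UV^{\mathrm T}+VU^{\mathrm T}\|_\varphi\leqslant2\nu(U)\nu(V). \tag{2.1}$$

If in addition

$$\tfrac12I\preceq\varphi(I)\preceq I, \tag{2.2}$$

then $\|I\|_\varphi\leqslant\sqrt n$, $\nu(U)\leqslant\|U\|_F$, and

$$\|X\|_\varphi\leqslant\mathrm{Tr}X\leqslant2\sqrt n\,\|X\|_\varphi,\quad\forall X\succeq0. \tag{2.3}$$

*Proof.* If $-Y\preceq Z\preceq Y$, then $\|Y\|_\varphi^2-\|Z\|_\varphi^2=\langle\varphi(Y-Z),Y+Z\rangle\geqslant0$. Apply this to $Z=UV^{\mathrm T}+VU^{\mathrm T}$ and $Y=sUU^{\mathrm T}+s^{-1}VV^{\mathrm T}$. We get $\|Z\|_\varphi\leqslant s\nu(U)^2+s^{-1}\nu(V)^2$ for all $s>0$, which gives (2.1). Expanding $(U+V)(U+V)^{\mathrm T}$ now gives the triangle inequality for $\nu$.

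Under (2.2), the eigenvalues of $\varphi$ are at most 1, so $\|Z\|_\varphi\leqslant\|Z\|_F$. This proves the upper bounds on $\|I\|_\varphi$, $\nu(U)$ and $\|X\|_\varphi$. Finally, $\mathrm{Tr}X\leqslant2\langle\varphi(I),X\rangle\leqslant2\sqrt n\|X\|_\varphi$. □

For $P\succ0$, consider the transformation

$$X=P^{1/2}\bar XP^{1/2},\qquad\bar\varphi(Z)=P^{1/2}\varphi(P^{1/2}ZP^{1/2})P^{1/2}. \tag{2.4}$$

It preserves assumption 1, and $\|\bar X\|_{\bar\varphi}=\|X\|_\varphi$. As in [18], we measure the deviation from the center by the ratio $\mathcal K(P\varphi(P))$ of the extreme eigenvalues. If this ratio is at most 2, then $\bar\varphi$ satisfies (2.2) after $P$ is multiplied by a suitable scalar.

To find such a $P$ we use the geometric means $A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$, $0\leqslant\theta\leqslant1$. They commute with congruences and are monotone in both arguments, and $W=A\#_{1/2}B$ satisfies $WA^{-1}W=B$; see [2]. Let $\mathrm{dist}(A,B)=\min\{s:e^{-s}A\preceq B\preceq e^sA\}$ be the Thompson metric. Monotonicity and homogeneity give

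$$\mathrm{dist}(A\#_\theta B,A'\#_\theta B')\leqslant(1-\theta)\,\mathrm{dist}(A,A')+\theta\,\mathrm{dist}(B,B'). \tag{2.5}$$

The map $F(P)=\varphi(P)^{-1}$ fixes $P_\star$. It does not increase distances, because $\varphi$ preserves the order.

**Algorithm 6.** Let $s=1+\log n$, $\theta=1/(12s)$, $J=\lceil12s\log(12s)\rceil$ and $P=I$.

Step 1. Repeat $J$ times: $P:=F(P)\#_{1/2}P$.

Step 2. Let $Q=P$. Repeat $J$ times: $P:=F(P)\#_\theta Q$.

Step 3. If $\mathcal K(P\varphi(P))\leqslant2$, stop. Otherwise go to step 1.

Step 1 replaces $P$ by the Nesterov–Todd scaling point [17] of the pair $(P,\varphi(P))$. It is a symmetric form of operator scaling [7]. The majorization used in the next proof also underlies [20].

**Lemma 7.** Algorithm 6 stops after $\mathrm O(J+\log(2+\chi))$ evaluations.

*Proof.* The updates commute with (2.4), so we analyze them in coordinates where $P_\star=I=\varphi(I)$. By (2.5), the distance to $I$ never exceeds its value at the start of the current step.

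Let $W=F(P)\#_{1/2}P$. The map $Z\mapsto W\varphi(Z)W$ preserves the cone and fixes $P$, so its spectral radius is at most 1. It is similar to the self-adjoint map $Z\mapsto W^{1/2}\varphi(W^{1/2}ZW^{1/2})W^{1/2}$. Testing the latter at $Z=I$ gives $\|W\|_\varphi^2\leqslant n$. Hence $\mathrm{Tr}W=\langle\varphi(I),W\rangle\leqslant n$.

Suppose step 1 starts at distance $\chi'$ from $I$ and produces $P_1,\dots,P_J$, with smallest eigenvalues $\lambda_1,\dots,\lambda_J$. We have shown that $P_k\preceq nI$, so $F(P_k)\succeq I/n$ and $n\lambda_{k+1}\geqslant\sqrt{n\lambda_k}$. Since $\lambda_1\geqslant e^{-\chi'}$, it follows that

$$\mathrm{dist}(P_J,I)\leqslant\log n+2^{1-J}\chi'.$$

Thus, within $\mathrm O(1+\log(2+\chi)/J)$ rounds, step 2 starts with $\mathrm{dist}(Q,I)\leqslant s$.

Its iterates and their images under $F$ then stay within distance $s$ of $I$, and its update contracts distances by the factor $1-\theta$. Let $P$ be its last iterate and let $P^+=F(P)\#_\theta Q$. Then

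$$\mathrm{dist}(P,F(P))\leqslant\mathrm{dist}(P,P^+)+\mathrm{dist}(P^+,F(P))\leqslant2s(1-\theta)^J+2s\theta\leqslant\tfrac13.$$

So $\mathcal K(P\varphi(P))\leqslant e^{2/3}<2$. □

This cost is covered by (1.4) and (1.5). In sections 3–5 we assume that the transformation has been made, so that (2.2) holds.

## 3. The entropy potential and its properties

Let $\kappa=2\sqrt n$ and $\Omega=\kappa\log(n+1)$. Our potential function is

$$\omega(X)=\mathrm{Tr}\big(X\log(X/\kappa)\big). \tag{3.1}$$

On $\{X\succeq0:\mathrm{Tr}X\leqslant\kappa\}$ it is continuous and strictly convex, with values in $[-\Omega,0]$. The next lemma shows that $\omega$ controls movement in $\|\cdot\|_\varphi$, and that the control improves when both endpoints are small in this seminorm.

**Lemma 8.** Let $Z$ minimize $\omega$ over a convex set $\mathcal C\subseteq\mathcal S^n_+$. Then, for all $X\in\mathcal C$,

$$\|X-Z\|_\varphi^2\leqslant\big(\|X\|_\varphi^{1/2}+\|Z\|_\varphi^{1/2}\big)^2\big(\omega(X)-\omega(Z)\big). \tag{3.2}$$

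*Proof.* Put $U=X^{1/2}+Z^{1/2}$ and $V=X^{1/2}-Z^{1/2}$. Then $2(X-Z)=UV^{\mathrm T}+VU^{\mathrm T}$, and lemma 5 gives

$$\|X-Z\|_\varphi\leqslant\nu(U)\nu(V)\leqslant\big(\|X\|_\varphi^{1/2}+\|Z\|_\varphi^{1/2}\big)\|V\|_F.$$

It remains to show that $\|V\|_F^2\leqslant\omega(X)-\omega(Z)$.

For $0<\alpha<1$, let $M=\alpha X+(1-\alpha)Z$. The range of $M$ contains those of $X$ and $Z$. On this range define $D(X,M)=\mathrm{Tr}(X\log X-X\log M-X+M)$. Expand $X$ and $M$ in their eigenvectors and use $x\log(x/m)-x+m\geqslant(\sqrt x-\sqrt m)^2$. This gives $D(X,M)\geqslant\|X^{1/2}-M^{1/2}\|_F^2$, and likewise $D(Z,M)\geqslant0$. Since $\omega(M)\geqslant\omega(Z)$,

$$\begin{aligned}\alpha(\omega(X)-\omega(Z))&\geqslant\alpha\omega(X)+(1-\alpha)\omega(Z)-\omega(M)\\&=\alpha D(X,M)+(1-\alpha)D(Z,M)\geqslant\alpha\|X^{1/2}-M^{1/2}\|_F^2.\end{aligned}$$

Divide by $\alpha$ and let $\alpha\to0$. □

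## 4. The predictor–corrector algorithm

After dividing $X$ and $C$ by $\Lambda$, we may assume that $\Lambda=1$. By (2.3), $X^\star$ then lies in the compact set $\mathcal F_0=\{X\in\mathcal F:\mathrm{Tr}X\leqslant\kappa\}$.

The algorithm keeps a shrinking convex set and the minimizer $Z$ of $\omega$ over it. When $\|Z\|_\varphi$ is below a threshold, it takes a step of Lan's accelerated level method [10]. Otherwise it cuts off $Z$, which forces the potential to rise. The switching rule is modelled on [18], and the balance between the two kinds of step resembles width reduction [3]. A rate $T^{-3}$ for quadratics on the $\ell_1$ ball has been obtained in [19].

**Algorithm 9.** Given a level $\gamma$ and an integer $T\geqslant1$. Let $R=\max\{2,\Omega/T\}$, $\mathcal C=\mathcal F_0$ and $t=0$.

Step 1. If $\mathcal C$ is empty, stop with failure. Otherwise let $Z$ minimize $\omega$ over $\mathcal C$, and evaluate $\varphi(Z)$.

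Step 2 (corrector). If $\|Z\|_\varphi>R$, intersect $\mathcal C$ with $\{X:\langle\varphi(Z),X\rangle\leqslant\|Z\|_\varphi\}$ and go to step 1.

Step 3. Let $Z_t=Z$. Let $X_t=Z$ if $t=0$, and $X_t=(1-\tau_t)X_{t-1}+\tau_tZ_t$ otherwise. If $t=T$, return $X_T$.

Step 4 (predictor). Let $t:=t+1$, $\tau_t=2/(t+1)$ and $Y_t=(1-\tau_t)X_{t-1}+\tau_tZ_{t-1}$. Let $\ell_t$ be the linearization of $q$ at $Y_t$. Intersect $\mathcal C$ with $\{X:\ell_t(X)\leqslant\gamma\}$ and go to step 1.

The matrix $\varphi(Y_t)$ is a linear combination of earlier evaluations, so only step 1 calls $\varphi$.

**Theorem 10.** Algorithm 9 uses at most $21T+2$ evaluations. If it fails, then $\gamma<q^\star$. Otherwise $X_T\in\mathcal F$ and

$$q(X_T)\leqslant\gamma+\max\left\{\frac{16\Omega}{T^2},\frac{8\Omega^2}{T^3}\right\}. \tag{4.1}$$

*Proof.* The matrix $X^\star$ satisfies every corrector cut, because $\|X^\star\|_\varphi\leqslant1$. If $\gamma\geqslant q^\star$, it also satisfies every predictor cut, and the algorithm cannot fail.

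Consider a corrector step at $Z$, with $r=\|Z\|_\varphi>R\geqslant2$. Suppose the new set is nonempty. Let $Z'$ be its minimizer and let $h=\|Z-Z'\|_\varphi$. The cut gives $rh\geqslant\langle\varphi(Z),Z-Z'\rangle\geqslant r^2-r$. So $r\leqslant2h$ and $\|Z'\|_\varphi\leqslant3h$. By (3.2),

$$\omega(Z')-\omega(Z)\geqslant\frac{h}{(\sqrt2+\sqrt3)^2}\geqslant\frac R{20}.$$

The minimum of $\omega$ over $\mathcal C$ never decreases. There are therefore at most $20\Omega/R+1\leqslant20T+1$ corrector steps. At most $T+1$ further evaluations lead to step 3.

Now suppose the algorithm does not fail. All $Z_t$ satisfy $\|Z_t\|_\varphi\leqslant R$, and the sets are nested. Hence (3.2) gives

$$\sum_{t=1}^T\|Z_t-Z_{t-1}\|_\varphi^2\leqslant4R\Omega. \tag{4.2}$$

Since $X_t-Y_t=\tau_t(Z_t-Z_{t-1})$, $\ell_t\leqslant q$ and $\ell_t(Z_t)\leqslant\gamma$, we have

$$q(X_t)=\ell_t(X_t)+\tfrac12\|X_t-Y_t\|_\varphi^2\leqslant(1-\tau_t)q(X_{t-1})+\tau_t\gamma+\tfrac12\tau_t^2\|Z_t-Z_{t-1}\|_\varphi^2.$$

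Subtracting $\gamma$ and multiplying by $t(t+1)$ gives

$$t(t+1)(q(X_t)-\gamma)\leqslant(t-1)t(q(X_{t-1})-\gamma)+2\|Z_t-Z_{t-1}\|_\varphi^2.$$

Summation and (4.2) yield $q(X_T)-\gamma\leqslant8R\Omega/T^2$, which is (4.1). □

*Proof of theorem 2.* We maintain numbers $a\leqslant q^\star$ and $\Delta$, and a point $X\in\mathcal F$ with $q(X)\leqslant a+\Delta$. Initially $X$ minimizes $\langle C,X\rangle$ over $\mathcal F_0$, $a=\langle C,X\rangle$ and $\Delta=2n$. This is valid by (2.3).

While $\Delta>\varepsilon$, run algorithm 9 with

$$\gamma=a+\Delta/2,\qquad T=\big\lceil\max\{8(\Omega/\Delta)^{1/2},(32\Omega^2/\Delta)^{1/3}\}\big\rceil.$$

If it fails, replace $a$ by $\gamma$. Otherwise $q(X_T)\leqslant a+3\Delta/4$, and we replace $X$ by $X_T$. In either case replace $\Delta$ by $3\Delta/4$. Apart from rounding in the $\mathrm O(\log(n/\varepsilon))$ runs, the values of $T$ grow geometrically. Their sum is bounded by (1.4). □

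When $C\succeq0$, no bound $\Lambda$ has to be supplied, because $\Lambda^2=2q(X)$ is valid for any feasible $X$. By (2.3), a minimizer of $\langle C,X\rangle+\frac12(\mathrm{Tr}X)^2$ over $\mathcal F$ has $q(X)\leqslant4nq^\star$. From there, $\mathrm O(\log n)$ restarts with $\varepsilon=1/8$ give $q(X)\leqslant2q^\star$. A last run with accuracy $\varepsilon/4$ gives $q(X)\leqslant(1+\varepsilon)q^\star$.

## 5. The algorithm without linear constraints

Now let $\mathcal F=\mathcal S^n_+$. Minimizing $q$ along rays shows that

$$q^\star=-\tfrac12\lambda_\star^2,\qquad\lambda_\star=\max\{-\langle C,X\rangle:X\succeq0,\ \|X\|_\varphi\leqslant1\}. \tag{5.1}$$

Call $Y\succ0$ dual feasible if $C+\varphi(Y)\succeq0$. In that case $-\langle C,X\rangle\leqslant\langle\varphi(Y),X\rangle$ for all $X\succeq0$, so $\lambda_\star\leqslant\|Y\|_\varphi$.

Fix a dual feasible $Y_0$ and a number $0<\delta\leqslant1/6$. Dividing $C$ and $Y_0$ by the same scalar, we assume that $\|Y_0\|_\varphi=1$. We shall either improve $Y_0$ or find a primal point that nearly matches it. Put $\mu=1-2\delta$, $B=\varphi(Y_0)\succ0$ and $S=C+B\succeq0$. For $Y\succ0$, and for $M\succeq0$ with $\mathrm{Tr}M=1$, define

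$$\mathcal R(Y)=B^{1/2}(\varphi(Y)+S)^{-1}B^{1/2}, \tag{5.2}$$

$$f_M(U)=\mu\,\nu(U)^2+\langle SU,U\rangle-2\langle B^{1/2}M^{1/2},U\rangle. \tag{5.3}$$

**Lemma 11.** With $T=\lceil(24\sqrt n/\delta)^{1/2}\rceil$ evaluations, one can find $U$ and $Y\succ0$, together with $\varphi(Y)$, such that

$$\|Y\|_\varphi\leqslant1-\delta,\qquad\langle M,\mathcal R(Y)\rangle\leqslant-f_M(U). \tag{5.4}$$

*Proof.* For $W\in\Re^{n\times n}$, let $Y_W=WW^{\mathrm T}/\nu(W)^2$ if $W\neq0$, and let $Y_W$ be zero otherwise. Let $m_W$ be obtained from $f_M$ by replacing $\nu(U)^2$ with $\langle\varphi(Y_W)U,U\rangle$. This is a convex quadratic function, because $\varphi(Y_W)\succeq0$. We claim that

$$m_W(U)\leqslant f_M(U)\leqslant m_W(U)+3\|U-W\|_F^2. \tag{5.5}$$

The first inequality is the Cauchy–Schwarz inequality for $\|\cdot\|_\varphi$. For the second, let $X(s)=(W+sD)(W+sD)^{\mathrm T}$. Wherever $X(s)\ne0$, lemma 5 gives

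$$\frac{\mathrm d^2}{\mathrm ds^2}\|X\|_\varphi\leqslant\frac{\|X'\|_\varphi^2}{\|X\|_\varphi}+\|X''\|_\varphi\leqslant4\nu(D)^2+2\nu(D)^2\leqslant6\|D\|_F^2.$$

On a line through the origin, $\nu^2$ is quadratic and the same bound holds. The convex function $\langle\varphi(Y_W)U,U\rangle$ has the same value and gradient as $\nu^2$ at $W$, so (5.5) follows.

We apply the accelerated method of estimate functions [16] with these models. Let $\alpha_t=t(t+1)/2$, $\psi_0(U)=6\|U\|_F^2$ and $U_0=V_0=0$. For $t=1,\dots,T$, put

$$W_t=\frac{\alpha_{t-1}U_{t-1}+tV_{t-1}}{\alpha_t},\quad\psi_t=\psi_{t-1}+t\,m_{W_t},\quad V_t=\operatorname{argmin}\psi_t,\quad U_t=\frac{\alpha_{t-1}U_{t-1}+tV_t}{\alpha_t}.$$

Each iteration needs one evaluation and one inversion of order $n$. We show by induction that $\min\psi_t\geqslant\alpha_tf_M(U_t)$. This is clear for $t=0$. Using the strong convexity of $\psi_{t-1}$, then (5.5), the convexity of $m_{W_t}$ and $\alpha_t\geqslant t^2/2$, we obtain

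$$\begin{aligned}\psi_t(V_t)&\geqslant\alpha_{t-1}f_M(U_{t-1})+6\|V_t-V_{t-1}\|_F^2+t\,m_{W_t}(V_t)\\&\geqslant\alpha_t\big(m_{W_t}(U_t)+3\|U_t-W_t\|_F^2\big)\geqslant\alpha_tf_M(U_t).\end{aligned}$$

Take $U=U_T$ and $Y=\alpha_T^{-1}(12I+\mu\sum_{t=1}^TtY_{W_t})$. Then $\varphi(Y)$ is a combination of known evaluations, and $\|Y\|_\varphi\leqslant\mu+12\sqrt n/\alpha_T\leqslant1-\delta$. Because $6I\preceq12\varphi(I)$,

$$f_M(U)\leqslant\min_V\big\{\langle(\varphi(Y)+S)V,V\rangle-2\langle B^{1/2}M^{1/2},V\rangle\big\}=-\langle M,\mathcal R(Y)\rangle.\qquad\square$$

We choose the matrices $M$ by a multiplicative update of the kind used in [12].

**Algorithm 12.** Given $Y_0$ and $\delta$ as above. Let $K=\lceil\log n/\log(1+\delta)\rceil$, $G_0=0$ and $k=1$.

Step 1. Let $M=\exp(G_{k-1})/\mathrm{Tr}\exp(G_{k-1})$. Compute $U$ and $Y=Y_k$ by lemma 11.

Step 2. If $f_M(U)\leqslant-1/(1+\delta)$, return $X=UU^{\mathrm T}$.

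Step 3. Let $G_k=G_{k-1}+\log\mathcal R(Y_k)$. If $k=K$, return $\bar Y=(Y_1+\dots+Y_K)/K$.

Step 4. Let $k:=k+1$ and go to step 1.

**Lemma 13.** Algorithm 12 uses $\mathrm O(n^{1/4}\delta^{-3/2}\log n)$ evaluations. It returns either $X\ne0$ with $-\langle C,X\rangle\geqslant(1-3\delta)\|X\|_\varphi$, or a dual feasible $\bar Y$ with $\|\bar Y\|_\varphi\leqslant1-\delta$.

*Proof.* There are at most $K(T+1)$ evaluations.

Suppose step 2 returns $X$. Then $X\ne0$, since $f_M(0)=0$. Let $b=\langle B,X\rangle\leqslant\|X\|_\varphi$. We have

$$2\langle B^{1/2}M^{1/2},U\rangle\leqslant2\sqrt b\leqslant(1+\delta)b+\frac1{1+\delta}.$$

The test in step 2 therefore gives $\mu\|X\|_\varphi+\langle C,X\rangle\leqslant\delta b\leqslant\delta\|X\|_\varphi$, as required.

Otherwise (5.4) gives $\langle M,\mathcal R(Y_k)\rangle<1/(1+\delta)$ in every iteration. The Golden–Thompson inequality $\mathrm{Tr}\,e^{A+A'}\leqslant\mathrm{Tr}(e^Ae^{A'})$ for symmetric $A,A'$ yields

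$$\mathrm{Tr}\exp(G_k)\leqslant\langle\exp(G_{k-1}),\mathcal R(Y_k)\rangle\leqslant\frac{\mathrm{Tr}\exp(G_{k-1})}{1+\delta}.$$

Thus $\mathrm{Tr}\exp(G_K)\leqslant1$, and $G_K\preceq0$. From $x^{-1}\geqslant1-\log x$ we get

$$B^{-1/2}(\varphi(\bar Y)+S)B^{-1/2}=\frac1K\sum_{k=1}^K\mathcal R(Y_k)^{-1}\succeq I-\frac{G_K}K\succeq I.$$

This says that $C+\varphi(\bar Y)\succeq0$. The bound on $\|\bar Y\|_\varphi$ follows from (5.4). □

*Proof of theorem 3.* If $C\succeq0$, return $X=0$. Otherwise let $\sigma=-\lambda_{\min}(C)>0$. Testing (5.1) with $vv^{\mathrm T}$ for a corresponding unit eigenvector $v$ shows that $\lambda_\star\geqslant\sigma$. The matrix $Y_0=2\sigma I$ is dual feasible, and $\|Y_0\|_\varphi\leqslant2\sqrt n\lambda_\star$.

Start with $\delta=1/6$ and call algorithm 12 repeatedly, normalizing before each call and scaling back afterwards. If it returns $\bar Y$, replace $Y_0$ by $\bar Y$. If it returns $X$, stop when $6\delta\leqslant\varepsilon$, and halve $\delta$ otherwise.

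Since $\|Y_0\|_\varphi\geqslant\lambda_\star$ throughout, there are $\mathrm O(\log n)$ calls with $\delta=1/6$. When a later value of $\delta$ is first used, we know that $\lambda_\star\geqslant(1-6\delta)\|Y_0\|_\varphi\geqslant e^{-12\delta}\|Y_0\|_\varphi$. So there are at most 13 calls with that value. The last $\delta$ exceeds $\varepsilon/12$, and summation gives (1.5).

The final $X$ satisfies $-\langle C,X\rangle\geqslant(1-3\delta)\lambda_\star\|X\|_\varphi$. Its best multiple has value at most $-\frac12(1-3\delta)^2\lambda_\star^2\leqslant q^\star+\varepsilon|q^\star|$. □

## 6. The resisting operator and its properties

As in the classical lower bounds for quadratic functions [14], we build a chain of vectors of which each evaluation reveals only one. The difficulty is that a single evaluation of (1.2) at a matrix of full rank would normally reveal the whole chain. We cancel this information by corrections of spectral norm $\mathrm O(1/n)$. They are small enough that adding $\mathrm O(1/n)\,\mathrm{Tr}(X)I$ restores the form (1.2).

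Let $2^k\leqslant n<2^{k+1}$ and $d=2^k-1$. Index the first $d$ coordinates by the nonzero elements $x$ of the field $\mathbb F_{2^k}$. For $a,b\in\mathbb F_{2^k}$, form the unit vector with entries $d^{-1/2}(-1)^{\mathrm{tr}(ax+bx^3)}$ in these coordinates and zeros elsewhere, where $\mathrm{tr}$ is the field trace. Let $\mathcal G$ be the set of these vectors. It represents the dual of the double-error-correcting BCH code.

We need two standard facts [13]. The $d$ signs of a uniformly random $g\in\mathcal G$ are unbiased and 4-wise independent. By the Carlitz–Uchiyama bound, distinct $g,g'\in\mathcal G$ satisfy

$$|g^{\mathrm T}g'|\leqslant(2\sqrt{d+1}+1)/d\leqslant3/\sqrt d. \tag{6.1}$$

With $\Sigma=\mathbb E\,gg^{\mathrm T}$, the first fact implies

$$\|\Sigma\|_2=1/d,\qquad\mathbb E\langle gg^{\mathrm T}-\Sigma,Z\rangle^2\leqslant2\|Z\|_F^2/d^2,\quad\forall Z\in\mathcal S^n. \tag{6.2}$$

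Fix an integer $1\leqslant N\leqslant d^{1/3}/150$. Let $\beta=4/d$, $g_0=u_0=e_n$, $r_0=0$ and $E_0=0$.

**Lemma 14.** Let $1\leqslant t\leqslant N$ and $X_1,\dots,X_t\in\mathcal S^n$. Let vectors $u_s,r_s$ be given for $s<t$, with $\|r_s\|^2\leqslant12N^2/d$. Then there are $g_t\in\mathcal G$, an orthogonal decomposition $g_t=u_t+r_t$, and $E_t\in\mathcal S^n$ with $\|E_t\|_2\leqslant\beta$, such that

$$u_s^{\mathrm T}u_t=0,\quad u_s^{\mathrm T}X_ju_t=0,\quad u_t^{\mathrm T}X_ju_t=\langle E_t,X_j\rangle\qquad(s<t,\ j\leqslant t), \tag{6.3}$$

$$\|r_t\|^2\leqslant12N^2/d,\qquad\sum_{s<t}(r_s^{\mathrm T}r_t)^2\leqslant48N^3/d^2. \tag{6.4}$$

*Proof.* Let $\mathcal Q$ be the span of the $X_j$. By Auerbach's lemma, $\mathcal Q$ has a basis $Z_i$ with $\|Z_i\|_1=1$ in which every $X\in\mathcal Q$ has coefficients of absolute value at most $\|X\|_1$. Let $H=\sum_i(Z_i^2)^{1/2}$. Then $\mathrm{Tr}H\leqslant t$, and $\pm X\preceq\|X\|_1H$ for $X\in\mathcal Q$.

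Consider the eigenvectors of $H$ with eigenvalues above $1/t$, the vectors $u_s$, and the vectors $X_ju_s$. They span a space of dimension at most $t^2+t+t^2\leqslant3N^2$. Let $\Pi$ be the projection onto its orthogonal complement. For $X\in\mathcal Q$ we have $\|\Pi X\Pi\|_2\leqslant\|X\|_1/t$, and hence

$$\|\Pi X\Pi\|_F^2\leqslant\|\Pi X\Pi\|_2\|\Pi X\Pi\|_1\leqslant\|X\|_1^2/t. \tag{6.5}$$

For random $g\in\mathcal G$, let $r=(I-\Pi)g$. Let $\zeta$ be the Frobenius norm of the orthogonal projection of $gg^{\mathrm T}-\Sigma$ onto the space $\Pi\mathcal Q\Pi$. By (6.2),

$$\mathbb E\zeta^2\leqslant\frac{2t}{d^2},\qquad\mathbb E\|r\|^2\leqslant\frac{3N^2}d,\qquad\mathbb E\sum_{s<t}(r_s^{\mathrm T}r)^2\leqslant\frac{12N^3}{d^2}.$$

By Markov's inequality, there is a $g=g_t$ for which all three quantities are at most four times these bounds. Put $u_t=\Pi g_t$ and $r_t=g_t-u_t$. This gives (6.4) and the first two equations of (6.3). For $X\in\mathcal Q$, (6.5) gives

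$$|u_t^{\mathrm T}Xu_t|\leqslant|\langle\Sigma,\Pi X\Pi\rangle|+\zeta\|\Pi X\Pi\|_F\leqslant\frac{1+\sqrt8}d\|X\|_1\leqslant\beta\|X\|_1.$$

By the Hahn–Banach theorem, the functional $X\mapsto u_t^{\mathrm T}Xu_t$ on $\mathcal Q$ extends to $\mathcal S^n$ with the same bound. The spectral norm is dual to the trace norm, so the extension is $\langle E_t,\cdot\rangle$ with $\|E_t\|_2\leqslant\beta$. □

Apply the lemma for $t=1,\dots,N$ to a sequence $X_1,\dots,X_N$. Let $U=[u_0,\dots,u_N]$, so that $\|U\|_2\leqslant1$. Let $D$ be the $N\times(N+1)$ matrix with $(Dx)_t=x_{t-1}-x_t$. The matrix $L=D^{\mathrm T}D$ is tridiagonal and $\|L\|_2\leqslant4$. Define

$$\Theta(X)=U^{\mathrm T}XU-\mathrm{Diag}\big(\langle E_t,X\rangle\big)_{t=0}^N, \tag{6.6}$$

$$\varphi(X)=64\beta\,\mathrm{Tr}(X)I+\Theta^*\big(L\Theta(X)L\big). \tag{6.7}$$

Here the adjoint is $\Theta^*(M)=UMU^{\mathrm T}-\sum_tM_{tt}E_t$, and $\|\Theta^*(M)\|_2\leqslant2\|M\|_2$. Finally, let

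$$w=\sum_{t=0}^Nu_t/\|u_t\|^2,\qquad\Lambda=50N/\sqrt d.$$

By (6.4), $\|u_t\|^2\geqslant1/2$. Hence $\|w\|^2\leqslant3N$, and $u_t^{\mathrm T}w=1$ for all $t$.

**Lemma 15.** The operator (6.7) has the following properties.

(a) It has the form (1.2) and satisfies assumption 1, with $\chi=\mathrm O(\log n)$.

(b) The matrix $\varphi(X_j)$ depends only on $X_j$ and on the $u_t,E_t$ with $t\leqslant j$.

(c) $\|ww^{\mathrm T}\|_\varphi\leqslant\Lambda$ and $\|\varphi(ww^{\mathrm T})\|_2\leqslant1152N/d$.

(d) If $\widehat X=X_N\succeq0$ and $\rho=\|\widehat X\|_\varphi$, then

$$\mathrm{Tr}\widehat X\leqslant\rho\sqrt d/16,\qquad\widehat X_{nn}\leqslant N\rho, \tag{6.8}$$

$$\sum_{t=1}^N(u_{t-1}-u_t)^{\mathrm T}\widehat X(u_{t-1}-u_t)+u_N^{\mathrm T}\widehat Xu_N\leqslant2\sqrt N\rho. \tag{6.9}$$

*Proof.* (a) The operator is self-adjoint, and

$$\langle\varphi(X),X\rangle=64\beta(\mathrm{Tr}X)^2+\|D\Theta(X)D^{\mathrm T}\|_F^2\geqslant0. \tag{6.10}$$

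Maps of the form (1.2), with rectangular $H_i$ allowed, are closed under sums, compositions and adjoints. They include $X\mapsto\langle A,X\rangle A'$ for $A,A'\succeq0$, as the spectral decompositions of $A$ and $A'$ show. So they include

$$\Theta_+(X)=\Theta(X)+\beta\,\mathrm{Tr}(X)I=U^{\mathrm T}XU+\mathrm{Diag}\big(\langle\beta I-E_t,X\rangle\big).$$

We have $\Theta_+^*(I)\preceq(1+2\beta(N+1))I\preceq2I$. Hence $P=\Theta_+^*(L^2)$ satisfies $P\preceq32I$. Expanding (6.7) gives

$$\varphi(X)=\Theta_+^*\big(L\Theta_+(X)L\big)+\beta\,\mathrm{Tr}(X)(32I-P)+\beta\langle32I-P,X\rangle I+\beta^2\,\mathrm{Tr}(L^2)\mathrm{Tr}(X)I.$$

Each term has the form (1.2), and the last one shows that $\varphi(I)\succ0$.

By (1.3), $\|P_\star\|_\varphi^2=n$, so (6.10) gives $P_\star\preceq nI$. Then $P_\star^{-1}=\varphi(P_\star)\preceq n\varphi(I)$. Also $\|\varphi(I)\|_2\leqslant64\beta n+32(1+\beta n)=\mathrm O(1)$. Thus $\chi=\mathrm O(\log n)$.

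(b) By (6.3), the rows and columns of $\Theta(X_j)$ with index at least $j$ vanish. Since $L$ is tridiagonal, those of $L\Theta(X_j)L$ with index above $j$ vanish. The claim follows from the formula for $\Theta^*$.

(c) Let $\mathbf 1$ denote a vector of ones. Then $\Theta(ww^{\mathrm T})=\mathbf{11}^{\mathrm T}-Z$, where $Z$ is diagonal with at most $N$ nonzero entries, each of absolute value at most $\beta\|w\|^2$. Because $D\mathbf 1=0$,

$$\|ww^{\mathrm T}\|_\varphi^2\leqslant(64\beta+16N\beta^2)\|w\|^4\leqslant65\beta\cdot9N^2\leqslant\Lambda^2.$$

Similarly, $\|\varphi(ww^{\mathrm T})\|_2\leqslant(64+32)\beta\|w\|^2\leqslant1152N/d$.

(d) Let $Q=D\Theta(\widehat X)D^{\mathrm T}$. By (6.10), $\|Q\|_F\leqslant\rho$ and the first inequality of (6.8) holds. The last row and column of $\Theta(\widehat X)$ vanish, and $D^{\mathrm T}\mathbf 1=(1,0,\dots,0,-1)^{\mathrm T}$. Hence

$$\widehat X_{nn}=\Theta(\widehat X)_{00}=\mathbf 1^{\mathrm T}Q\mathbf 1\leqslant N\rho.$$

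The left side of (6.9) equals $\mathrm{Tr}\,Q+2\sum_{t=1}^N\langle E_t,\widehat X\rangle$. This is at most $\sqrt N\rho+2N\beta\rho\sqrt d/16\leqslant2\sqrt N\rho$. □

## 7. The lower bounds

Take a deterministic algorithm that makes at most $N-1$ evaluations. By adding evaluations at zero, we may assume that it makes exactly $N-1$. When it asks for $\varphi(X_j)$, apply lemma 14 with $t=j$ and answer according to (6.7). This is possible by lemma 15(b). When it returns $\widehat X$, apply lemma 14 once more with $X_N=\widehat X$. All answers agree with the final operator, so the algorithm returns $\widehat X$ when it is run on that operator.

*Proof of theorem 4.* (i) Let $N=\lfloor d^{1/3}/150\rfloor$ and $\eta=(N^3/d)^{1/2}$, so that $\eta<1/1700$. Define $\mathcal F$ as the set of $X\succeq0$ for which there are numbers $p_g$ with

$$p_{g_0}=1,\qquad p_g\leqslant4g^{\mathrm T}Xg,\qquad p_g-p_{g'}\leqslant4(g-g')^{\mathrm T}X(g-g') \tag{7.1}$$

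for all $g,g'\in\mathcal G\cup\{g_0\}$. This set is the intersection of $\mathcal S^n_+$ with a polyhedron. It depends only on $n$, and so does $\Lambda$.

The Gram matrix of $r_1,\dots,r_N$ is the sum of its diagonal and off-diagonal parts. Bounding the latter by its Frobenius norm and using (6.4), we find

$$\Big\|\sum_tr_tr_t^{\mathrm T}\Big\|_2\leqslant(12+\sqrt{96})N^2/d\leqslant22N^2/d. \tag{7.2}$$

First we show that $ww^{\mathrm T}\in\mathcal F$. For each $t$, $|g_t^{\mathrm T}w-1|=|r_t^{\mathrm T}w|\leqslant6\eta<1/4$. For any other $g\in\mathcal G$, substitute $u_t=g_t-r_t$ in the definition of $w$. Then (6.1) and (7.2) give

$$|g^{\mathrm T}w|\leqslant6N/\sqrt d+2\sqrt N\,(22N^2/d)^{1/2}\leqslant16\eta<1/4.$$

So (7.1) holds with $p_g=1$ on $\{g_0,\dots,g_N\}$ and $p_g=0$ elsewhere. Since $C=0$, lemma 15(c) shows that $2q^\star=\|X^\star\|_\varphi^2\leqslant\Lambda^2$.

Next consider the output $\widehat X\in\mathcal F$. Summing (7.1) along $g_0,\dots,g_N$ gives

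$$\tfrac14\leqslant\sum_{t=1}^N(g_{t-1}-g_t)^{\mathrm T}\widehat X(g_{t-1}-g_t)+g_N^{\mathrm T}\widehat Xg_N.$$

Substitute $g_t=u_t+r_t$ and use $(x+y)^{\mathrm T}\widehat X(x+y)\leqslant2x^{\mathrm T}\widehat Xx+2y^{\mathrm T}\widehat Xy$ twice. The right side is then at most twice the left side of (6.9), plus $8\sum_tr_t^{\mathrm T}\widehat Xr_t$. By (6.8), (6.9) and (7.2),

$$1\leqslant16\sqrt N\rho+44N^2\rho/\sqrt d=(16+44\eta)\sqrt N\rho\leqslant17\sqrt N\rho.$$

Since $2\Lambda=100\eta/\sqrt N<1/(17\sqrt N)$, we obtain $\rho\geqslant2\Lambda$. Therefore $q(\widehat X)\geqslant2\Lambda^2\geqslant4q^\star$.

(ii) Let $N=\lfloor d^{1/4}/20\rfloor$, which is admissible for large $n$. We have $w_n=1$, so (5.1) and lemma 15(c) give

$$|q^\star|\geqslant\frac1{2\Lambda^2}=\frac d{5000N^2}\geqslant32N^2.$$

By (6.8), $q(\widehat X)\geqslant\frac12\rho^2-N\rho\geqslant-\frac12N^2$. Hence $q(\widehat X)-q^\star\geqslant\frac34|q^\star|$. □

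The same operator gives a lower bound for the linear packing problem with a matrix variable. We do not claim that its exponent is optimal.

**Corollary 16.** Consider the problem $\max\{X_{nn}:\varphi(X)\preceq I,\ X\succeq0\}$, where $\varphi$ has the form (1.2) and satisfies assumption 1. A deterministic algorithm that always returns a feasible point with at least a quarter of the optimal value needs more than $cn^{1/4}$ evaluations in the worst case, for all large $n$.

*Proof.* Take $N$ as in (ii). By lemma 15(c), a multiple of $ww^{\mathrm T}$ is feasible with value $d/(1152N)$. If $\widehat X$ is feasible, then (6.8) gives $\rho^2\leqslant\mathrm{Tr}\widehat X\leqslant\rho\sqrt d/16$, and hence $\widehat X_{nn}\leqslant N\sqrt d/16$. The ratio of the two values is at most $72N^2/\sqrt d<1/4$. □
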